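# An Affine Hull Approach to the Cover Inequalities of the Crew Rostering Problem

Claude

*Autonomous unpublished manuscript*

The dimension of the face induced by a cover inequality for airline crew rostering is considered. The inequality forbids a sequence of service activities that fills a window of $p+1\geqslant 2$ days, with one rest activity available on each day. Cappanera and Gallo (2004) showed that, in the 0–1 polytope associated with one such sequence, the face has dimension $n-k-1$, where $n$ is the number of variables and $k$ is the number of one-day activities in the sequence. We give a short, self-contained proof of this theorem. Once the service variables are complemented, the linear equations satisfied by the face can be read off directly, and no matrix has to be built or reduced. The affine hull of the face is obtained as a by-product. For sequences of at least two activities, the facet-inducing inequalities are characterized and the dimension formula is extended to the lifted inequalities.

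*Subject classifications:* programming, integer: facets, valid inequalities; transportation, scheduling: crew rostering.

## 1. Introduction

A polyhedral question arising in the construction of crew rosters is considered. Work rules usually allow an employee at most $p$ consecutive working days. A sequence of service activities that fills $p+1$ consecutive days, called a *cover*, can therefore never be assigned in full to one employee. Cappanera and Gallo (2004) introduced the resulting *cover inequalities* in their multicommodity flow model and studied each of them on a local polytope, involving only the cover and the rest activities of its $p+1$ days. Their main theorem says that the induced face loses one dimension, with respect to a hyperplane, for each one-day activity in the cover. Other polyhedral results on rostering can be found in Felici and Gentile (2004).

There are two standard ways of computing the dimension of a face, the *direct* and the *indirect* method (see Nemhauser and Wolsey 1988). The first exhibits a maximum set of affinely independent points of the face, while the second determines the equations that the face satisfies. The original proof, the only published proof of this theorem known to us, is direct. One lemma constructs independent points for each activity longer than one day, and a second lemma shows that no further point can be added. The points are then assembled in a block matrix, whose rank is found by several rounds of row operations.

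Closely related inequalities have since appeared in binary polynomial optimization. They are the 2-link inequalities of Crama and Rodríguez-Heck (2017) and, more generally, the *flower inequalities* of Del Pia and Khajavirad (2018); a recent account is given in Dettori and Di Gregorio (2026). A cover inequality has the form of a flower inequality whose central variable is fixed to zero, with the window as center and the activities as petals. Facet results for flower inequalities and their generalizations are proved in Del Pia and Khajavirad (2018, 2021). They concern a different polytope, in which each petal variable equals a product of other variables, and they are not used here.

Our proof follows the indirect method. It is carried out in coordinates in which the face is a Cayley embedding (see Huber et al. 2000), that is, the convex hull of polytopes placed over distinct unit vectors. Both devices are classical, and the proof needs nothing beyond elementary linear algebra.

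The local model is described in §2. The theorem and its consequences are proved in §3, the lifted inequalities are treated in §4, and §5 concludes.

The contribution of this note is the proof in §3. It reduces the theorem to one scalar condition per activity, gives the upper and the lower bound on the dimension at once, and uses none of the original lemmas.

## 2. The Model

Let an employee, an integer $p\geqslant1$, and a window of $p+1$ consecutive days be fixed. As in Cappanera and Gallo (2004), there is one rest activity for each day of the window.

**Definition 1.** A *cover* $c$ is a sequence of compatible, nonoverlapping service activities that together occupy exactly the days of the window. An activity lasting one day is a *singleton*.

The following notation is used:

- $S$, the set of the $p+1$ rest activities;
- $l_e\geqslant1$, the length in days of $e\in c$;
- $R(e)\subseteq S$, the set of the $l_e$ rest activities falling on the days of $e$;
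- $k$, the number of singletons in $c$;
- $x_r$ and $y_e$, the 0–1 variables that assign $r\in S$ and $e\in c$ to the employee;
- $n=p+1+|c|$, the number of variables.

The sets $R(e)$, $e\in c$, form a partition of $S$. The employee must rest at least once in the window, and cannot rest and work on the same day:

$$\sum_{r\in S}x_r\geqslant1, \tag{1}$$

$$x_r+y_e\leqslant1\qquad\forall e\in c\ \ \forall r\in R(e). \tag{2}$$

Let $P$ be the set of points of $\{0,1\}^n$ that satisfy (1) and (2), and let $\bar P$ be the set of points of $[0,1]^n$ that satisfy them. These are the sets $P^h_t(c)$ and $\bar P^h_t(c)$ of Cappanera and Gallo (2004).

## 3. Valid Inequalities

The *cover inequality*, numbered (10) in Cappanera and Gallo (2004), is

$$\sum_{e\in c}y_e\leqslant|c|-1. \tag{3}$$

It is valid for $P$, because (1) gives some $x_r=1$, and (2) then gives $y_e=0$ for the activity $e$ with $r\in R(e)$. Let $V$ be the set of points of $P$ at which (3) holds as equality. The face of $\operatorname{conv}(P)$ induced by (3) is $F=\operatorname{conv}(V)$.

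**Proposition 1.** $\dim(\bar P)=n$.

**Proof.** Because $|S|\geqslant2$, $\bar P$ contains the box $[1/2,3/4]^S\times[0,1/4]^c$. □

**Theorem 1** (Cappanera and Gallo 2004). *For any cover $c$ with $k$ singletons, inequality (3) induces a face of $\operatorname{conv}(P)$ of dimension $n-k-1=\dim(\bar P)-k-1$.*

**Proof.** We work in the coordinates $(x,z)$, where $z_e=1-y_e$; this change preserves affine dimension. Constraint (2) becomes $x_r\leqslant z_e$, and equality in (3) becomes $\sum_e z_e=1$. The points of $V$ are thus exactly those obtained by choosing an activity $e\in c$ and a nonempty set $T\subseteq R(e)$, setting $z_e=1$ and $x_r=1$ for $r\in T$, and setting all other coordinates to zero.

Let us find all the homogeneous equations

$$\sum_{r\in S}a_rx_r=\sum_{e\in c}b_ez_e$$

that hold on $V$. At the point given by $e$ and $T$, the equation reads $\sum_{r\in T}a_r=b_e$. The one-element sets $T$ give $a_r=b_e$ for all $r\in R(e)$, and the conditions then reduce to

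$$|T|\,b_e=b_e\qquad\text{for }|T|=1,\dots,l_e.$$

Hence $b_e=0$ if $l_e\geqslant2$, while $b_e$ is arbitrary if $l_e=1$. The equations therefore form a space of dimension $k$, and the linear span of $V$ has dimension $n-k$. Because $V$ lies in the hyperplane $\sum_e z_e=1$, which misses the origin, its affine dimension is one less, namely $n-k-1$. □

As an illustration, take the example of Cappanera and Gallo (2004), where $p=5$ and the cover has three activities with

$$R(1)=\{1,2,3\},\qquad R(2)=\{4,5\},\qquad R(3)=\{6\}.$$

Resting on day 4, on day 5, or on both gives $a_4=a_5=a_4+a_5=b_2$, so that these coefficients vanish. The coefficients of the first activity vanish in the same way. The singleton gives only $a_6=b_3$, which leaves the equation $x_6=z_3$. The face thus has dimension $9-1-1=7$.

**Corollary 1.** *The affine hull of $F$ is defined by $\sum_{e\in c}y_e=|c|-1$ together with the $k$ equations $x_r+y_e=1$, where $e$ is a singleton and $R(e)=\{r\}$.*

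**Proof.** The last $k$ equations read $x_r=z_e$, and they hold on $V$ by the proof of Theorem 1. Each contains a variable $x_r$ that occurs in no other equation, so all $k+1$ equations are independent. They define an affine space that contains $F$ and has dimension $n-k-1=\dim(F)$. □

**Corollary 2.** *If $|c|\geqslant2$, then $\operatorname{conv}(P)$ has dimension $n$, and (3) induces a facet of it if and only if $k=0$.*

**Proof.** Given $e\in c$ and $r\in R(e)$, choose $s\in S\setminus R(e)$. The point $(x,y)$ whose only nonzero coordinate is $x_s=1$ belongs to $P$. It stays in $P$ when either one of $x_r$ and $y_e$ is raised to one. Every unit vector is thus a difference of two points of $P$, so $\operatorname{conv}(P)$ has dimension $n$. The second claim follows from Theorem 1. □

The assumption $|c|\geqslant2$ holds whenever no activity lasts more than $p$ days. It is not needed in Theorem 1, but it is needed here, and it is implicit in Corollary 1 of Cappanera and Gallo (2004). Indeed, if $c=\{e\}$, then $y_e=0$ throughout $P$, and $F$ is the whole of $\operatorname{conv}(P)$.

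## 4. Lifting the Valid Inequalities

Cappanera and Gallo (2004) strengthen (3) by including alternative activities, and observe that their theorem carries over. We give a precise statement and derive it from Theorem 1.

For each $e\in c$, let $A(e)$ be a set of service activities outside $c$ that occupy, within the window, the same days as $e$. These sets are pairwise disjoint. Let $q=\sum_{e\in c}|A(e)|$, introduce a variable $y_f$ for each of the $q$ new activities, and put

$$Y_e=y_e+\sum_{f\in A(e)}y_f.$$

Because at most one activity can be performed on each day, the lifted set $P'$ is defined as the set of points of $\{0,1\}^{n+q}$ that satisfy (1) and

$$x_r+Y_e\leqslant1\qquad\forall e\in c\ \ \forall r\in R(e). \tag{4}$$

The lifted cover inequality is

$$\sum_{e\in c}Y_e\leqslant|c|-1. \tag{5}$$

**Theorem 2.** *If $|c|\geqslant2$, then $\operatorname{conv}(P')$ has dimension $n+q$, and (5) is valid for it and induces a face of dimension $n+q-k-1$. In particular, this face is a facet if and only if $k=0$.*

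**Proof.** Let $V'$ be the set of points of $P'$ at which (5) holds as equality. The linear map $\pi(x,y)=(x,Y)$ sends $P'$ into $P$, so (5) is valid. It maps $P'$ onto $P$ and $V'$ onto $V$, as is seen by setting the new variables to zero. Its kernel has dimension $q$, with a basis made up of the vectors $u_f-u_e$ for $e\in c$ and $f\in A(e)$, where $u_g$ is the unit vector of the variable $y_g$.

Fix such a pair $e,f$. Because $|c|\geqslant2$, some point of $V$ has $y_e=1$. Completing it with zeros gives a point of $V'$, and replacing activity $e$ by $f$ gives another. The two points differ by $u_f-u_e$. Thus the kernel of $\pi$ lies in the space spanned by the differences of points of $V'$, and hence in the corresponding space for $P'$. By the rank–nullity theorem, the affine dimensions of $V'$ and $P'$ exceed those of $V$ and $P$ by exactly $q$. Theorem 1 and Corollary 2 complete the proof. □

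## 5. Conclusions

A short proof of the dimension theorem of Cappanera and Gallo (2004) has been given. It also explains the role of the singletons. During a longer activity that is left out of the roster, the employee may rest on one day or on two, and this choice rules out any further equation on the variables of that activity. A singleton offers no such choice and contributes exactly one equation. As in the original theorem, the results concern the local polytope of one employee and one cover; no claim is made about facets of the full rostering polytope.
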